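# Almost-linear Time Algorithm for Convex Markov Random Fields with Arbitrary Real Values

Claude

*Autonomous unpublished manuscript*

We study exact minimization of an energy that is a sum of $m$ convex unary and pairwise terms, where each of $n$ variables takes one of $K$ labels. Kolmogorov showed that $2K$ maximum flow computations suffice. For general graphs and real-valued terms, the best published running times are of order $nm$ up to logarithmic factors.

We give a randomized algorithm with complexity $m^{1+o(1)}\log K$. The terms are accessed through a value oracle, and their values are only added, subtracted and compared. The bound depends neither on the magnitude of the values nor on the number of breakpoints. It also holds for sums of higher-order $L^\natural$-convex terms of bounded arity.

## 1 Introduction

A convex Markov Random Field (MRF) on a graph $(\mathcal V,\mathcal E)$ has energy
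$$E(\mathbf x)=\sum_{u\in\mathcal V}D_u(x_u)+\sum_{(u,v)\in\mathcal E}V_{uv}(x_v-x_u),\qquad \mathbf x\in\{0,\dots,K-1\}^{\mathcal V},\tag{1}$$
where all $D_u$ and $V_{uv}$ are convex and $K\ge2$. Minimizers of such energies are used in image restoration, phase unwrapping and image stitching [14]. We write $n$ for the number of nodes and $m\ge n$ for the total number of terms.

**Algorithms** Ishikawa [12] and Ahuja et al. [2] solve (1) by a minimum cut in a graph with up to $O(mK^2)$ edges. Kolmogorov [14] proved that steepest descent finishes within $2K$ steps on any $L^\natural$-convex function with $K$ labels. For (1), each step is a minimum cut in a graph with $O(m)$ edges, which takes $O(nm)$ time for real capacities [21]. The step count is tight, and it was studied further in [15, 20]. Proximity scaling [10] replaces it by $O(n\log K)$. The cost scaling method of Ahuja et al. [1] takes $O(nm\log(n^2/m)\log(nK))$ time. We know of no better published bounds for general graphs that are independent of the function values.

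Minimum cost flow with polynomially bounded integer data can now be solved in almost-linear time [7, 5], and a recent preprint gives near-linear time [24]. Two obstacles separate these results from problem (1).

- Linearization needs one arc per breakpoint. Even after proximity scaling this can mean $\Theta(m\min\{K,n\})$ arcs. For $K\ge n$, even a linear-time flow algorithm for real capacities would not beat $nm$ by this route.
- The algorithm for convex costs in [7] needs barrier functions and bounded values, and it returns a solution up to an additive error. A convex term, however, may have $K$ slopes of entirely different orders of magnitude.

**Our contributions** We remove both obstacles, and we also allow higher-order terms. Let
$$E(\mathbf x)=\sum_{i=1}^mV_i(\mathbf x),\tag{2}$$
where each $V_i$ is real-valued and $L^\natural$-convex on the box of labels and depends on a bounded number of variables. We assume that every node has a unary term, possibly zero. Energy (1) is a special case.

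We count each of the following as one *operation*: evaluating a term; adding, subtracting or comparing two reals; an arithmetic operation on $O(\log(mK))$-bit integers; drawing a uniform integer from a range of that bit length.

**Theorem 1.** *Fix a bound on the arity and a constant $q>0$. There is a randomized algorithm that performs $m^{1+o(1)}\log K$ operations and, with probability at least $1-m^{-q}$, returns the componentwise smallest minimizer of (2).*

In general $\Omega(m)$ evaluations are needed. The bound is therefore optimal up to a factor $m^{o(1)}$ whenever $\log K=m^{o(1)}$. The result is asymptotic, and we make no claim about practical speed. Unlike the primal-dual method of [14], our algorithm may err and does not return an optimal flow.

The algorithm keeps, for each edge, a probability density for the optimal label difference across that edge. Each step slightly reweights one density, so that on average the likelihood of the true differences increases. This measure of progress does not involve the values of $E$. To choose the edge we need a cheap routing of the current subgradient. We maintain a routing that is cheap in an $m^{-o(1)}$ fraction of the steps, and we show that this is enough.

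**Other related work** Hochbaum [9] solves (1) in essentially the time of one parametric flow computation when the pairwise terms are multiples of $|x_v-x_u|$. Axiotis et al. [3] reduce (2) with $K=2$ and integer values to maximum flow. Lemma 5(a) below is a multi-label form of the approximation of submodular functions by cut functions in [8, 3].

Several other ingredients come from earlier work. Optimization by minimum-ratio cycles is due to Chen et al. [7]. We use the dynamic data structures of [6, 16] as subroutines; see [17] for a simplification of the first. Reweighting a density by noisy advice is the idea of Horstein's probabilistic bisection [11]. Sampling edges of a path instead of updating all of them appears in [4]. Fixing variables once they are determined goes back to Tardos [23], and it is combined with minimum-ratio cycles in [6]. Our routing structure is rebuilt in levels, in the spirit of the rebuilding game of [7], but it chooses the level at random and never detects its own failures.

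**Outline** Section 2 reduces theorem 1 to the case where the minimizer lies within distance $n$ of the origin. Section 3 provides the data structures. Section 4 describes and analyzes the main algorithm. A lemma on one-dimensional densities is proved in the Appendix.

## 2 Reduction to a bounded problem

We use two conventions.

- Constants in $O(\cdot)$ may depend on the arity, and $m$ is assumed sufficiently large. For bounded $m$, theorem 1 follows from (P5) below and the perturbation in section 2.2.
- We add a *root* node $0$ and replace each variable $x_v$ by $x_v-x_0$. Every term then becomes invariant under adding a constant to all coordinates.

### 2.1 L-convex functions

In this paper, $V:\mathbb Z^S\to\mathbb R\cup\{+\infty\}$ is called *L-convex* if
$$V(\mathbf z+\mathbf 1)=V(\mathbf z),\qquad V(\mathbf y\vee\mathbf z)+V(\mathbf y\wedge\mathbf z)\le V(\mathbf y)+V(\mathbf z),$$
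where $\vee$ and $\wedge$ are the componentwise maximum and minimum. A function is *$L^\natural$-convex* if it becomes L-convex when the root is added. We extend a finite L-convex function to $\mathbb R^S$ by
$$V(\mathbf z)=\int_0^1V(\lfloor\mathbf z+\theta\mathbf 1\rfloor)\,d\theta.\tag{3}$$
We need the following facts from [19, Chapters 7 and 10].

- **(P1)** Extension (3) is convex, submodular and invariant along $\mathbf 1$. It is affine on each simplex of the standard triangulation. Hence at every point it has a subgradient whose entries are differences of two values of $V$ and sum to zero.
- **(P2)** $L^\natural$-convexity is preserved by sums, by adding linear functions, by fixing coordinates, by substitutions $\mathbf x\mapsto\mathbf y+\lambda\mathbf x$ with integer $\mathbf y$ and $\lambda>0$, and by infimal convolution with a separable convex function.
- **(P3)** A point $\mathbf x$ minimizes a finite L-convex function $E$ if and only if $E(\mathbf x)\le E(\mathbf x+\mathbf 1_X)$ for all sets $X$.
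- **(P4)** If $\mathbf 0$ minimizes a finite $L^\natural$-convex function over $2\mathbb Z^n$, then some minimizer over $\mathbb Z^n$ has $\|\mathbf x\|_\infty\le n$.
- **(P5)** An $L^\natural$-convex function of $O(1)$ variables whose domain has diameter $R$ can be minimized, from a given point of its domain, with $O(\log(R+2))$ evaluations and comparisons.

### 2.2 Scaling

We call an instance of (2) *bounded* if its terms are finite and L-convex on the whole integer lattice, $E$ has exactly one minimizer $\mathbf x^*$ with $x^*_0=0$, and $\|\mathbf x^*\|_\infty\le n$. By (3), the real minimizers of $E$ are then exactly the translates of $\mathbf x^*$ along $\mathbf 1$.

**Theorem 2.** *A bounded instance can be solved with probability at least $1/2$ in $m^{1+o(1)}$ operations.*

Theorem 2 is proved in section 4. We now derive theorem 1 from it.

Extend each term beyond the box by infimal convolution with $\Lambda\|\cdot\|_1$. For large $\Lambda$, the extended value is the value at the nearest point of the box plus $\Lambda$ times the distance to the box. Also add $\xi x_v$ to a unary term of each node $v$, for a small $\xi>0$.

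Minimizers of a submodular function form a lattice. So for every power of two $\lambda<2K$, the new energy has a unique minimizer $\mathbf y^\lambda$ over $\lambda\mathbb Z^n$. We have $\mathbf y^\lambda=\mathbf 0$ for $\lambda\ge K$, and $\mathbf y^1$ is the required solution. We treat $\Lambda$ and $\xi$ as symbols and compare expressions lexicographically. On a given input the algorithm has finitely many executions, so these comparisons agree with one choice of real $\Lambda$ and $\xi$.

By (P2) and (P4), the instance $\mathbf x\mapsto E(\mathbf y^{2\lambda}+\lambda\mathbf x)$ is bounded. Hence $\lceil\log_2K\rceil$ phases lead to $\mathbf y^1$. In each phase we apply theorem 2 independently $O(\log m)$ times and keep the output of least energy. This makes the failure probability of a phase any desired inverse polynomial in $m$.

It remains to handle a superpolynomial number of phases. By (P3) and the algorithm of [13], optimality can be tested deterministically in $m^{q'}$ operations, for a constant integer $q'$. Group the phases into blocks of $m^{q'}$, and make each block fail with probability at most $m^{-q}/4$. After each complete block, test the result and repeat the block if the test fails. Give up when the number of attempts exceeds twice the number of complete blocks. By Markov's inequality this happens with probability at most $m^{-q}/2$. The last, incomplete block is not tested. The tests cost $O(1)$ operations per phase, and theorem 1 follows.

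## 3 Sampling from cycles and flows

Let $G$ be a connected multigraph with $O(m)$ edges, each with a reference orientation. For $e=(u,v)$ and a vector $\mathbf x$ on the nodes, put $x_e=x_v-x_u$. An *arc* is a pair $(e,s)$, where $s=\pm1$ gives the direction of traversal.

Let $\sigma_0$ be the largest power of two not exceeding $m^{-4}$. Each edge has a *length* $\sigma_e>0$ and a *gradient* $\mu_e$. Both are polynomially bounded multiples of $\sigma_0$. The gradient of a closed walk is $\sum s\mu_e$ and its length is $\sum\sigma_e$, where the sums run over its arcs with multiplicity. Its *ratio* is gradient divided by length.

A *flow for a demand* $\mathbf b$ is a nonnegative function $h$ on arcs such that
$$\sum_{(e,s)}h_{e,s}\,s\,x_e=\langle\mathbf b,\mathbf x\rangle\quad\text{for all }\mathbf x.$$
Its cost is $\sum h_{e,s}\sigma_e$. We denote the least possible cost by $T(\mathbf b)$.

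### 3.1 Known data structures

We use three deterministic results. The first two hold for some $\alpha=m^{o(1)}$, $\alpha\ge2$, and for polynomially many updates.

**(D1) Minimum-ratio cycles** [6, Section 3]. Under edge insertions and deletions, one can maintain a forest whose nodes and edges are copies of those of $G$. After each update one obtains a closed walk whose ratio is at least $1/\alpha$ times the maximum ratio, whenever that maximum is positive. The walk is specified by forest paths and individual edges. Initialization and $t$ updates take total time $\alpha(m+t)$.

We have reversed the sign used in [6]. The length of the walk is measured on its forest representation, hence with multiplicity. This is the length controlled by the construction in [6], whose reductions replace walks by edges that are at least as long. By keeping the forest in dynamic trees [22], we can also compute the gradient and length of the walk and draw one of its arcs with probability proportional to length. The overhead is polylogarithmic.

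**(D2) Vertex sparsifiers** [16, Theorem 1.1 and its detailed form in Section 4.3]. Under updates to the edges of $G$ and to a terminal set $X$, one can maintain a graph $H$ of size at most $\alpha(|X|+1)$ on a subset of the nodes that contains $X$. Each edge of $H$ is at least as long as the distance in $G$ between its ends. Distances between terminals in $H$ are at most $\alpha$ times those in $G$. Initialization takes time $\alpha m$, and each update takes worst-case time $\alpha$.

To meet the degree bound in [16], replace each node by a path of negligible length and identify its copies in $H$.

**(D3) Minimum cost flow** [5]. An instance with $m'$ edges and integer data of magnitude $m^{O(1)}$ can be solved exactly in time $(m')^{1+o(1)}\log^{O(1)}m$.

### 3.2 Routing a changing demand

Consider a user who makes at most polynomially many requests, each of which may depend on earlier answers. A request changes one length, changes one entry of a demand $\mathbf b$, or is a *query*. The demand is integral, polynomially bounded and initially zero, and it sums to zero at every query.

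**Theorem 3.** *There is a randomized data structure and a number $A=m^{o(1)}$, $A\ge1$, with the following properties.*

*(a) At each query it implicitly determines a flow $h$ for $\mathbf b$ and reports a number $C$ that is at least the cost of $h$. If $C>0$, it can then return arc $(e,s)$ with probability $h_{e,s}\sigma_e/C$, and nothing with the remaining probability.*

*(b) Call a query* good *if $C\le A\,T(\mathbf b)$. The expected number of good queries is at least $1/A$ times the expected number of queries.*

*(c) If the expected number of requests is $t$, the expected total time is $m^{o(1)}(m+t)$.*

*Proof.* Write $T=T(\mathbf b)$. Let $\hat T$ be $T$ rounded up to a power of two, with $\hat T=0$ if $T=0$. Then $\hat T$ lies in a fixed set of $L=O(\log m)$ values. Put
$$d=\left\lceil\sqrt{\log m/\log(\alpha L)}\right\rceil,\qquad\beta=\lceil m^{1/d}\rceil.$$
Both $\beta$ and $(3\alpha L)^{d+2}$ are $m^{o(1)}$.

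We keep $d+1$ copies $H_0,\dots,H_d$ of (D2), called *levels*. Each carries an explicit flow, initially zero. When an edge of $H_j$ is deleted or changed, we discard the flow on it.

At a query we draw a fresh random level $J\in\{0,\dots,d\}$ with $\Pr[J\ge j]=\beta^{-j}$ and erase the flows on levels $0,\dots,J$. Let $\mathbf b'$ be $\mathbf b$ minus the demand routed by the higher levels. We make the support of $\mathbf b'$ the terminal set of $H_J$ and route $\mathbf b'$ optimally in $H_J$ by (D3). The levels together now route $\mathbf b$. Let $R_j$ be the total cost of the flows on levels $j,\dots,d$, with $R_{d+1}=0$. We report $C=2\alpha R_0$.

**Part (a)** We also keep a copy of (D1) with all gradients zero. Consider an arc from $u$ to $v\ne u$ in some $H_j$, with length $\ell$ and flow $g$. To *probe* it, temporarily insert into this copy an edge from $v$ to $u$ with gradient $1$ and length $\sigma_0$. The maximum ratio is then at least $1/(2\ell)$. So (D1) returns a walk with an integer gradient $r\ge1$ and a length $\ell'\le2\alpha r\ell$.

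The arcs of this walk other than the inserted edge, each with weight $g/r$, carry $g$ units from $u$ to $v$ at cost at most $2\alpha g\ell$. Define $h$ as the sum of these flows over all arcs of all levels, each probe being imagined from the current state. Then $h$ is a flow for $\mathbf b$ of cost at most $C$.

To sample, choose an arc of one of the levels with probability $g\ell/R_0$ and probe only that arc. Draw an arc of the returned walk in proportion to length. Discard it if it is the inserted edge, and otherwise keep it with probability $\ell'/(2\alpha r\ell)$. This gives the required distribution.

**Part (b)** For the analysis, define numbers $t_0\ge\dots\ge t_{d+1}=0$. They are initially zero, and a query of level $J$ sets $t_j:=\max\{\hat T,t_{J+1}\}$ for all $j\le J$. We claim that
$$R_j\le(3\alpha)^{d+1-j}\,t_j\tag{4}$$
at all times. Between queries $R_j$ cannot increase. At a query, (D2) gives $T(\mathbf b')\le T+R_{J+1}$. An optimal flow for $\mathbf b'$ decomposes into paths between terminals, so the new flow costs at most $\alpha(T+R_{J+1})$. Thus $R_j=R_J\le3\alpha\max\{T,R_{J+1}\}$ for $j\le J$, which proves (4).

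Let $N_j$ count the queries at which $\hat T\ge t_j$ holds before $J$ is drawn. Then $N_{d+1}$ counts all queries. A query counted by $N_0$ ends with $t_0=\hat T\le2T$, so it satisfies $C\le4\alpha(3\alpha)^{d+1}T$.

Fix $j\le d$ and follow the rank of $t_j$ among its $L$ possible values. The rank starts at its minimum.

- It rises only at a query counted by $N_j$ for which $J\ge j$, and then by at most $L-1$.
- It falls at every query with $t_{j+1}\le\hat T<t_j$ and $J\ge j$.

The total fall is at most the total rise, and $J$ is independent of the past. Therefore
$$\beta^{-j}\,\mathbb E[N_{j+1}-N_j]\le(L-1)\,\beta^{-j}\,\mathbb E N_j.$$
It follows that $\mathbb EN_{d+1}\le L^{d+1}\mathbb EN_0$. We may take $A=4\alpha(3\alpha L)^{d+1}$.

**Part (c)** A *disturbance* is a change of one demand entry, or a change of an edge of some $H_j$ caused by a length update. Each request causes $O(\alpha d)$ disturbances.

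A query costs $m^{o(1)}(1+|\operatorname{supp}\mathbf b'|)$ amortized time, including the later removal of its flow and terminals. Level $d$ is drawn with probability at most $1/m$, so it contributes $m^{o(1)}$ expected time per query.

Now let $J<d$. At the start, and just after any query of level above $J$, the levels above $J$ route the demand exactly. So $|\operatorname{supp}\mathbf b'|$ is at most twice the number of disturbances since the last such moment. A disturbance is counted once for each query of level $J$ that precedes the next query of a higher level. The expected number of these queries is at most $\beta$. Summing over disturbances and levels proves (c). □

## 4 Algorithm for the bounded problem

Let $S_i$ consist of the root and the nodes on which $V_i$ depends. Let the constant $k$ be a power of two with $2\le|S_i|\le k$ for all $i$. Each term receives its own clique $\mathcal E_i$ of edges on $S_i$, and $G$ is the multigraph formed by all these edges. Every node is adjacent to the root, and $|x^*_e|\le2n$ for every edge. We set
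$$c=\frac1{128},\qquad c_1=\frac{c}{4k^2},\qquad\varepsilon=\frac{c_1}{12A^2}.$$
Let $\eta$ be the largest power of two not exceeding $\varepsilon/(2C_0\alpha)$, where $C_0\ge1$ is the absolute constant in lemma 4. Both $\varepsilon$ and $\eta$ are $m^{-o(1)}$.

### 4.1 Densities and signals

Each edge has a log-concave density $p_e$ on $[-2n,2n]$, initially uniform. An edge is either *free* or *fixed*, and all edges start free. If $p_e$ has mean $\bar\mu$ and standard deviation $\bar\sigma$, then a free edge stores a multiple $\mu_e$ of $\sigma_0$ and a power of two $\sigma_e$ such that
$$|\mu_e-\bar\mu|\le\eta\bar\sigma,\qquad\bar\sigma\le\sigma_e\le4\bar\sigma.\tag{5}$$

A *signal* on an arc $(e,s)$ is either a *tilt*, with $\theta(t)=st$, or a *hinge*, with $\theta(t)=(st)^+=\max\{st,0\}$. If $e$ is free, the signal multiplies $p_e(z)$ by
$$\exp\bigl(-\eta\,\theta((z-\mu_e)/\sigma_e)\bigr).$$
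We then renormalize and recompute $\mu_e$ and $\sigma_e$. If now $\sigma_e\le m^{-2}$, the edge becomes fixed: we round $\mu_e$ to the nearest integer and set $\sigma_e:=\sigma_0$. The edge is *wrongly fixed* if $\mu_e\ne x_e^*$. Tilts on fixed edges are ignored, and hinges will be sent only to free edges.

For the analysis, put
$$\delta_e=\frac{x_e^*-\mu_e}{\sigma_e},\qquad\varphi_e=\ln\frac{32m^2}{p_e(x_e^*)},\qquad\Phi=\sum_e\varphi_e.$$
The *loss* of a tilt on $(e,s)$ is $s\delta_e$. The loss of a hinge is $(s\delta_e)^+-1/32$. In particular, a tilt on a correctly fixed edge has loss zero.

**Lemma 4.** *(a) A signal increases $\Phi$ by at most $\eta\cdot\mathrm{loss}+C_0\eta^2$.*

*(b) We always have $\varphi_e\ge0$. If $e$ is wrongly fixed, then $\varphi_e\ge m^2/8$.*

*(c) During the first $m^2$ signals, values satisfying (5) can be computed in $m^{o(1)}$ time per signal.*

The proof is in the Appendix.

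### 4.2 Local models

For $t\le c$ define
$$Q_i(t)=\{\mathbf z\in\mathbb R^{S_i}:\ |z_e-\mu_e|\le t\sigma_e\text{ for free }e\in\mathcal E_i,\quad z_e=\mu_e\text{ for fixed }e\in\mathcal E_i\}.$$
Let $Q(t)$ be the set of full configurations that meet these conditions for all $i$. If no edge is wrongly fixed, then by (5) the set $Q_i(c)$ is contained in
$$\Omega_i=\{\mathbf z\in\mathbb R^{S_i}:|z_e|\le3n\text{ for all }e\in\mathcal E_i\}.$$

A *model* of term $i$ consists of a point $\mathbf a\in Q_i(c_1)$ and a subgradient $\mathbf f_i$ of $V_i$ at $\mathbf a$. It defines a nonnegative residual function and, for $e\in\mathcal E_i$, a convex marginal:
$$W_i(\mathbf z)=V_i(\mathbf z)-V_i(\mathbf a)-\langle\mathbf f_i,\mathbf z-\mathbf a\rangle,\qquad W_e(t)=\min\{W_i(\mathbf z):\mathbf z\in\Omega_i,\ z_e=t\}.$$
The *weight* of the model is
$$w_i=\frac1{2c}\max\{W_e(\mu_e+sc\sigma_e):e\in\mathcal E_i\text{ free},\ s=\pm1\},$$
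and $(e_i,s_i)$ denotes an arc attaining this maximum. If $\mathcal E_i$ has no free edge, we put $w_i=0$ and choose the arc arbitrarily.

When $Q_i(c_1)$ is nonempty, a model can be computed in $\log^{O(1)}m$ operations. We find $\mathbf a$ by solving $O(1)$ difference constraints and take $\mathbf f_i$ from (P1). The rounding in (3) preserves $\Omega_i$ and moves $z_e$ to an adjacent integer. Hence for integer $t$ the minimum defining $W_e(t)$ is attained at an integer point, and $W_e$ is linear between consecutive integers. So $W_e$ can be evaluated by (P5).

All coefficients in these computations have a common denominator of size $m^{O(1)}$. After clearing it, we multiply reals by integers through repeated doubling. Thus only additions, subtractions and comparisons of reals are needed.

**Lemma 5.** *Suppose that no edge is wrongly fixed.*

*(a) For $\mathbf z\in\Omega_i$ we have $\max_{e\in\mathcal E_i}W_e(z_e)\le W_i(\mathbf z)\le k^2\max_{e\in\mathcal E_i}W_e(z_e)$.*

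*(b) For $\mathbf z\in Q_i(c_1)$ we have $W_i(\mathbf z)\le cw_i$.*

*(c) We have $W_i(\mathbf x^*)\ge w_i\bigl((s_i\delta_{e_i})^+-c\bigr)$.*

*Proof.* (a) The first inequality holds by definition. For distinct $u,v\in S_i$ joined by $e\in\mathcal E_i$, let $\mathbf z^{uv}$ attain $W_e(z_e)$. Translate it so that it agrees with $\mathbf z$ at $u$ and $v$. The point $\bigwedge_{v\ne u}\mathbf z^{uv}$ is at most $\mathbf z$ and agrees with it at $u$. Hence
$$\mathbf z=\bigvee_u\bigwedge_{v\ne u}\mathbf z^{uv}.$$
A nonnegative submodular function is subadditive under both $\vee$ and $\wedge$. Therefore $W_i(\mathbf z)\le\sum_{u\ne v}W_i(\mathbf z^{uv})$.

(b) We have $W_e(a_e)=0$ for every edge, so $W_e(z_e)=0$ for fixed edges. For a free edge, both $a_e$ and $z_e$ lie within $c_1\sigma_e$ of $\mu_e$. Convexity gives $W_e(z_e)\le(2c_1/c)\cdot2cw_i=4c_1w_i$. Now apply (a).

(c) Write $e=e_i$, and assume $s_i=1$ by symmetry. The claim is trivial if $\delta_e\le c$. Otherwise put $t=(a_e-\mu_e)/\sigma_e\in[-c_1,c_1]$. By convexity,
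$$W_i(\mathbf x^*)\ge W_e(x_e^*)\ge2cw_i\,\frac{\delta_e-t}{c-t}\ge w_i(\delta_e-c).\qquad\square$$

### 4.3 Algorithm

The connected components formed by the fixed edges are called *classes*. Each class has a representative, and the root represents its own class. If $v$ represents class $X$, put
$$b_v=\sum_i\mathbf f_i(X\cap S_i),$$
where $\mathbf f(Y)$ is the sum of the entries of $\mathbf f$ over $Y$. For other nodes put $b_v=0$. Let $M$ be the largest of the numbers $|b_v|$, $v\ne0$, and $w_i$.

A term is *dirty* if it has no model yet, or if one of its edges has received a signal since its model was accepted. The algorithm also keeps a *scale* $U$ and a *reference model* for each term. We denote the data of the reference model by $\mathbf f_i^\circ$, $W_i^\circ$ and $W_e^\circ$. The algorithm is shown in Fig. 1.

> 1. Make all edges free and all terms dirty. Leave $U$ undefined.
> 2. While there is more than one class, perform the following *step*:
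>    - Try CYCLE.
>    - If it sent no signal, run REFRESH.
>    - If neither sent a signal, run ROUTE.
> 3. Return $\mathbf x$ with $x_0=0$ and $x_e=\mu_e$ on a spanning tree of fixed edges.

Figure 1: **Algorithm for a bounded instance.** *Each step sends at most one signal.*

**CYCLE** We maintain (D1) with lengths $\sigma_e$ and gradients $\mu_e$. If its walk has ratio at least $\varepsilon/\alpha$, draw an arc of the walk in proportion to length and send a tilt on it.

**REFRESH** Process the dirty terms one at a time, and stop as soon as a signal is sent. For term $i$ do the following, omitting the two tests while $U$ is undefined.

1. Test whether some free $e\in\mathcal E_i$ has $\max_sW_e^\circ(\mu_e+sc\sigma_e)>5m^2U$. If so, send a hinge on $(e,s)$ for a maximizing sign $s$.
2. Otherwise compute a new model and test whether $w_i>m^6U$. If so, send a hinge on $(e_i,s_i)$.
3. Otherwise accept the new model and update $\mathbf b$.

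**ROUTE** If $U$ is undefined or $M\le U/2$, perform a *reset*: set $U:=M$ and make the current models the reference models.

Let $\tilde w_i$ and $\tilde b_v$, $v\ne0$, be the numbers $m^8w_i/U$ and $m^8b_v/U$ rounded toward zero. Put $\tilde b_0=-\sum_{v\ne0}\tilde b_v$ and $P=\sum_i\tilde w_i$. Query the structure of theorem 3 with demand $\tilde{\mathbf b}$, obtaining $C$. Then make one random choice:

- With probability $\tilde w_i/(C+P)$, for each $i$, send a hinge on $(e_i,s_i)$.
- With probability $C/(C+P)$, sample as in theorem 3(a) and send a tilt on the returned arc, if there is one.

### 4.4 Analysis of the algorithm

We stop the analysis at termination, at the first wrongly fixed edge, or after $m^2$ steps, whichever comes first. Let $\tau$ be the number of steps up to that moment. A step that sends no signal has loss zero.

**Theorem 6.** *The first $\tau$ steps are well defined, and the following statements hold for them.*

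*(a) A signal sent by CYCLE has conditional expected loss at most $-\varepsilon/\alpha$.*

*(b) A signal sent by REFRESH has loss at most $-1/64$.*

*(c) At every query made by ROUTE we have $0<U/2<M\le m^6U$.*

*(d) Conditioned on the history up to and including its query, ROUTE has expected loss at most $2\varepsilon$. If the query is good, the expected loss is at most $2\varepsilon-c_1/(4A)$.*

*(e) The expected number of operations is $m^{o(1)}(m+\mathbb E\tau)$.*

Let us first deduce theorem 2. By (d) and theorem 3(b), the expected total loss of the calls to ROUTE is at most their expected number times
$$2\varepsilon-\frac{c_1}{4A^2}=-\varepsilon.$$
Together with (a) and (b), this bounds the expected loss of all $\tau$ steps by $-(\varepsilon/\alpha)\mathbb E\tau$. Lemma 4 and the choice of $\eta$ give
$$0\le\mathbb E\Phi_\tau\le\Phi_0-\frac{\eta\varepsilon}{2\alpha}\,\mathbb E\tau,\qquad\Phi_0=O(m\log m).$$
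Hence $\mathbb E\tau\le m^{1+o(1)}$, and $\tau=m^2$ has probability $o(1)$. A wrongly fixed edge forces $\Phi_\tau\ge m^2/8$, which also has probability $o(1)$. In all other cases the algorithm returns $\mathbf x^*$.

We abort the run if an instruction cannot be carried out, or if the work exceeds four times the bound on its expectation given by (e). By Markov's inequality, the success probability is at least $3/4-o(1)$. This proves theorem 2.

The proof of theorem 6 rests on the next lemma.

**Lemma 7.** *Suppose that no edge is wrongly fixed and that CYCLE sends no signal.*

*(a) There is a vector $\mathbf y$ with $|y_e-\mu_e|\le\varepsilon\sigma_e$ for all edges.*

*(b) Let $\boldsymbol\pi$ satisfy $|\pi_e|\le\sigma_e$ for all edges. Then some $\mathbf x\in Q(c_1)$ agrees with $\mathbf y+\frac{c_1}4\boldsymbol\pi$ at all representatives and satisfies the constraints of the free edges strictly.*

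*(c) If no term is dirty, then every $\mathbf x\in Q(c_1)$ satisfies*
$$\langle\mathbf b,\mathbf x^*-\mathbf x\rangle+\sum_iw_i\bigl((s_i\delta_{e_i})^+-2c\bigr)\le0.\tag{6}$$
*In this case we also have $W_i(\mathbf x^*)\le5m^2M$ for all $i$, and $M>0$ if there is more than one class.*

*Proof.* (a) By (D1), no closed walk has ratio above $\varepsilon$. So the system of difference constraints in (a) has no negative cycle and is feasible.

(b) The vector $\mathbf y'=\mathbf y+\frac{c_1}4\boldsymbol\pi$ satisfies $|y'_e-\mu_e|\le c_1\sigma_e/2$. On each class, let $\mathbf x$ be the translate of $\mathbf x^*$ that agrees with $\mathbf y'$ at the representative. Then $x_e=\mu_e$ on fixed edges. Following a path of fixed edges gives $|x_v-y'_v|\le nc_1\sigma_0/2$. For a free edge we have $\sigma_e>m^{-2}>2n\sigma_0$, and therefore
$$|x_e-\mu_e|\le c_1\sigma_e/2+nc_1\sigma_0<c_1\sigma_e.$$

(c) The vector $\mathbf x^*-\mathbf x$ is constant on classes. Hence
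$$0\ge E(\mathbf x^*)-E(\mathbf x)=\langle\mathbf b,\mathbf x^*-\mathbf x\rangle+\sum_i\bigl(W_i(\mathbf x^*)-W_i(\mathbf x)\bigr).\tag{7}$$
Inequality (6) now follows from lemma 5(b,c).

Translate $\mathbf x$ so that $x_0=0$. Every node is adjacent to the root, so $\|\mathbf x^*-\mathbf x\|_\infty\le4n$. Then (7) and lemma 5(b) give
$$\sum_iW_i(\mathbf x^*)\le4n^2M+cmM\le5m^2M,$$
and all summands are nonnegative.

Finally, if $M=0$, then (7) shows that every point of $Q(c_1)$ is a minimizer. By (b), we can slightly shift one class of some such point and stay in $Q(c_1)$. With two or more classes this contradicts the uniqueness of $\mathbf x^*$. □

Lemma 7 shows that REFRESH can always compute a model and that resets give $U>0$. It also shows that, once $U$ is defined,
$$W_i^\circ(\mathbf x^*)\le5m^2U\quad\text{for all }i.\tag{8}$$
We now prove the parts of theorem 6.

**Part (a)** Along a closed walk we have $\sum sx_e^*=0$. So the expected loss is
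$$\frac{\sum s(x_e^*-\mu_e)}{\sum\sigma_e}=-\frac{\sum s\mu_e}{\sum\sigma_e}\le-\frac\varepsilon\alpha.$$

**Part (b)** Suppose that the first test sends a hinge on $(e,s)$. By convexity and the choice of $s$, the function $W_e^\circ$ exceeds $5m^2U$ at $\mu_e+sc\sigma_e$ and at every point beyond it in direction $s$. By (8), $W_e^\circ(x_e^*)\le5m^2U$. Hence $s\delta_e<c$, and the loss is at most $c-1/32<-1/64$.

Now suppose that the first test sends nothing. For $\mathbf z\in Q_i(c)$ and every $e\in\mathcal E_i$ we then have $W_e^\circ(z_e)\le5m^2U$. This follows from convexity for free edges and from (8) for fixed edges. Lemma 5(a) does not depend on the current $\mu_e$ and $\sigma_e$, so it applies to the reference model. Thus
$$0\le W_i^\circ\le5k^2m^2U\quad\text{on }Q_i(c).$$

Let $(\mathbf a,\mathbf f_i)$ be the new model. Then $\mathbf f_i-\mathbf f_i^\circ$ is a subgradient of $W_i^\circ$ at $\mathbf a$. If no fixed edge of $\mathcal E_i$ leaves the set $Y\subseteq S_i$, then both points $\mathbf a\pm\frac{c}{2m^2}\mathbf 1_Y$ lie in $Q_i(c)$. The subgradient inequality at these two points gives
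$$|\mathbf f_i(Y)-\mathbf f_i^\circ(Y)|=O(m^4U).\tag{9}$$
On $S_i$, the vector $\mathbf x^*-\mathbf a$ is constant on the components formed by the fixed edges of $\mathcal E_i$. After a translation its entries are $O(n)$. By (8) and (9),
$$W_i(\mathbf x^*)=W_i^\circ(\mathbf x^*)-W_i^\circ(\mathbf a)-\langle\mathbf f_i-\mathbf f_i^\circ,\mathbf x^*-\mathbf a\rangle=O(m^5U).$$
If $w_i>m^6U$, then lemma 5(c) gives $(s_i\delta_{e_i})^+\le c+O(1/m)\le2c$. The loss is at most $2c-1/32=-1/64$.

**Part (c)** The reset rule ensures $M>U/2$. Each current model either is the reference model or has passed both tests since the last reset. Hence $w_i\le m^6U$.

Classes only grow, so (9) applies to $Y=X\cap S_i$ for every current class $X$. Moreover, $X$ is a union of classes from the time of the last reset. If $0\notin X$, this gives $|\sum_i\mathbf f_i^\circ(X\cap S_i)|\le nU$. Therefore $|b_v|\le nU+O(m^5U)\le m^6U$ for $v\ne0$.

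In particular, $\tilde{\mathbf b}$ is bounded by a fixed polynomial in $m$, as theorem 3 requires.

**Part (d)** Let $T=T(\tilde{\mathbf b})\le C$. By linear programming duality there is $\boldsymbol\pi$ with $|\pi_e|\le\sigma_e$ and $\langle\tilde{\mathbf b},\boldsymbol\pi\rangle=-T$. Take $\mathbf y$ and $\mathbf x$ from lemma 7. Since $\tilde{\mathbf b}$ is supported on representatives, we have $\langle\tilde{\mathbf b},\mathbf x\rangle=\langle\tilde{\mathbf b},\mathbf y\rangle-c_1T/4$. For the flow $h$ of theorem 3 it follows that
$$\sum_{(e,s)}h_{e,s}\,s(x_e^*-\mu_e)\le\langle\tilde{\mathbf b},\mathbf x^*-\mathbf y\rangle+\varepsilon C=\langle\tilde{\mathbf b},\mathbf x^*-\mathbf x\rangle-\frac{c_1}4T+\varepsilon C.\tag{10}$$

Next multiply (6) by $m^8/U$ and round the coefficients. Both $\mathbf b$ and $\tilde{\mathbf b}$ sum to zero, so we may assume $x_0=0$. Rounding the demands changes the left side by at most $4n^2$. Rounding the weights down increases it by at most $2cm$. Hence
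$$\langle\tilde{\mathbf b},\mathbf x^*-\mathbf x\rangle+\sum_i\tilde w_i\bigl((s_i\delta_{e_i})^+-2c\bigr)\le5m^2.\tag{11}$$

By (c), some rounded coefficient has magnitude at least $m^8/2-1$. Since $T\ge\sigma_0\|\tilde{\mathbf b}\|_\infty$, we obtain $C+P\ge T+P\ge m^4/5$. In particular, $5m^2\le\varepsilon(C+P)$.

The expected loss, multiplied by $C+P$, equals
$$\sum_{(e,s)}h_{e,s}\,s(x_e^*-\mu_e)+\sum_i\tilde w_i\Bigl((s_i\delta_{e_i})^+-\frac1{32}\Bigr).$$
By (10) and (11), this is at most
$$5m^2+\varepsilon C-\frac{c_1}4T-\frac P{64}\le2\varepsilon(C+P)-\frac{c_1}4(T+P).$$
For a good query we have $T+P\ge(C+P)/A$, which proves (d).

**Part (e)** A step changes at most one edge and makes at most one term dirty. Processing a dirty term either cleans it or ends the step. So REFRESH processes $O(m+\tau)$ terms in total. Accepting a model or merging two classes changes $O(1)$ of the numbers $b_v$ and $w_i$. At a reset we copy only the models accepted since the previous reset.

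We keep the numbers $b_v$, $v\ne0$, and $w_i$ in a search tree ordered by absolute value. ROUTE rounds those that have changed since its previous call. At a reset it also rounds those of magnitude at least $U/m^8$. All other rounded values were zero and remain zero. By (c), each rounding is a binary search with $O(\log m)$ comparisons.

Consider a period during which one of these numbers keeps the value $z$. A reset selects it by magnitude only if the new scale satisfies $|z|\le U\le m^8|z|$. Each reset at least halves $U$, so this happens $O(\log m)$ times in the period.

Thus the rounded vectors undergo $O((m+\tau)\log m)$ changes in total. Sampling in proportion to $\tilde w_i$ uses a tree of partial sums. The claim now follows from (D1), theorem 3(c) and lemma 4(c). This completes the proofs of theorems 6, 2 and 1.

## Appendix: proof of lemma 4

Signals preserve log-concavity because $\theta$ is convex. Let $Z$ have a log-concave density $p$ with mean $\bar\mu$ and standard deviation $\bar\sigma$. We use the following bounds [18, Section 5]:
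$$\sup p\le\frac1{\bar\sigma},\qquad p(\bar\mu)\ge\frac1{8\bar\sigma},\qquad\Pr[|Z-\bar\mu|>t\bar\sigma]\le e^{1-t}.\tag{12}$$
We may assume that $\eta$ is below a suitable absolute constant.

**Part (a)** An ignored tilt on a correctly fixed edge has loss zero and does not change $\Phi$. This is the only kind of ignored signal that occurs before the analysis is stopped. For a free edge, let $Y=(Z-\mu_e)/\sigma_e$ with $Z\sim p_e$. The signal changes $\varphi_e$ by
$$\eta\theta(\delta_e)+\ln\mathbb Ee^{-\eta\theta(Y)}.$$
By (5) and (12), $\mathbb E[Y^2e^{\eta|Y|}]=O(1)$. Since $|\theta(Y)|\le|Y|$, the logarithm is at most $-\eta\,\mathbb E\theta(Y)+O(\eta^2)$.

For a tilt, $|\mathbb E\theta(Y)|\le\eta$. For a hinge, note that a density bounded by $1/\bar\sigma$ satisfies $\mathbb E|Z-\bar\mu|\ge\bar\sigma/4$. The positive and negative parts of $Z-\bar\mu$ have equal means, so each mean is at least $\bar\sigma/8$. By (5), $\mathbb E\theta(Y)\ge1/32-\eta$. Both cases give (a).

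**Part (b)** By the same moment bound, a signal changes the density by $O(\eta)\le1/4$ in total variation. An interval of length $\bar\sigma/2$ has mass at most $1/2$ before the signal, hence at most $3/4$ after it. So the new standard deviation is at least $\bar\sigma/8$.

A free edge has $\bar\sigma>m^{-2}/4$. Therefore every density that occurs has standard deviation above $m^{-2}/32$, and (12) gives $\varphi_e\ge0$.

If $e$ is wrongly fixed, its final density has $\bar\sigma\le m^{-2}$ and $|x_e^*-\bar\mu|\ge1/4$. By log-concavity and (12), we have $p_e\ge\min\{1,p_e(x_e^*)\}$ between $\bar\mu$ and $x_e^*$. The part of this segment at distance between $1/8$ and $1/4$ from $\bar\mu$ has mass at most $e^{1-m^2/8}$. Hence $p_e(x_e^*)\le8e^{1-m^2/8}$, which gives $\varphi_e\ge m^2/8$.

**Part (c)** Write $p_e\propto e^{-F}$. The function $F$ is a sum of linear functions and hinges whose coefficients are dyadic numbers with $O(\log m)$ bits. A search tree with partial sums supports insertion of a summand and evaluation of $F$ in polylogarithmic time.

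By binary search, find a minimizer $z_0$ of $F$ on $[-2n,2n]$, and normalize so that $F(z_0)=0$. Also find the interval $I=\{F\le D\}$, where $D=\Theta(\log(1/\eta))$ is an integer with $e^{-D}\le\eta^3$. Change the variable so that $z_0=0$ and $I$ has length $1$.

Convexity gives $\int_Ie^{-F}\ge(1-e^{-D})/D$. So the density is $O(D)$ and its standard deviation is $\Omega(1/D)$. Outside $I$, convexity gives $F(z)\ge D(1+\operatorname{dist}(z,I))$. This region therefore contributes $O(\eta^3)$ to each integral $\int z^je^{-F(z)}dz$, $j=0,1,2$.

On $I$ the three integrands have total variation $O(1)$. Riemann sums with $\eta^{-3}$ points, with exponentials computed to precision $\eta^3$, approximate the integrals within $O(\eta^3)$. We obtain the mean and variance within $O(D\eta^3)$, which is more accurate than (5) requires.

Finally, return to the original variable and round the mean to a multiple of $\sigma_0$. This is harmless because $\sigma_0=o(\eta\bar\sigma)$. The total time is $\eta^{-3}\log^{O(1)}m=m^{o(1)}$. □

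## References

[1] R. K. Ahuja, D. S. Hochbaum, and J. B. Orlin. Solving the convex cost integer dual network flow problem. *Management Science*, 49(7):950–964, 2003.

[2] R. K. Ahuja, D. S. Hochbaum, and J. B. Orlin. A cut-based algorithm for the nonlinear dual of the minimum cost network flow problem. *Algorithmica*, 39:189–208, 2004.

[3] K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, and A. Vladu. Decomposable submodular function minimization via maximum flow. In *ICML*, 2021.

[4] A. Bernstein, M. Probst Gutenberg, and T. Saranurak. Deterministic decremental SSSP and approximate min-cost flow in almost-linear time. In *FOCS*, 2021.

[5] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In *FOCS*, 2023. arXiv:2309.16629.

[6] L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, and M. Probst Gutenberg. Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, s-t shortest path, and minimum-cost flow. In *STOC*, 2024. arXiv:2311.18295.

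[7] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022. arXiv:2203.00671.

[8] N. R. Devanur, S. Dughmi, R. Schwartz, A. Sharma, and M. Singh. On the approximation of submodular functions. Preprint, 2013.

[9] D. S. Hochbaum. An efficient algorithm for image segmentation, Markov Random Fields and related problems. *J. ACM*, 48:686–701, 2001.

[10] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. ACM*, 37:843–862, 1990.

[11] M. Horstein. Sequential transmission using noiseless feedback. *IEEE Trans. Information Theory*, 9:136–143, 1963.

[12] H. Ishikawa. Exact optimization for Markov Random Fields with convex priors. *PAMI*, 25(10):1333–1336, 2003.

[13] S. Iwata. A fully combinatorial algorithm for submodular function minimization. *J. Combin. Theory Ser. B*, 84:203–212, 2002.

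[14] V. Kolmogorov. Primal-dual algorithm for convex Markov Random Fields. Technical Report MSR-TR-2005-117, Microsoft Research, 2005.

[15] V. Kolmogorov and A. Shioura. New algorithms for convex cost tension problem with application to computer vision. *Discrete Optimization*, 6:378–393, 2009.

[16] R. Kyng, S. Meierhans, and M. Probst Gutenberg. A dynamic shortest paths toolbox: low-congestion vertex sparsifiers and their applications. In *STOC*, 2024. arXiv:2311.06402.

[17] R. Kyng, S. Meierhans, M. Probst Gutenberg, and A. Sulser. A simpler and faster min-cost flow solver via min-ratio cycles from distance oracles. arXiv:2609.23852, 2026.

[18] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30:307–358, 2007.

[19] K. Murota. *Discrete Convex Analysis.* SIAM, 2003.

[20] K. Murota and A. Shioura. Exact bounds for steepest descent algorithms of L-convex function minimization. *Operations Research Letters*, 42:361–366, 2014.

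[21] J. B. Orlin. Max flows in O(nm) time, or better. In *STOC*, 2013.

[22] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *J. Comput. System Sci.*, 26:362–391, 1983.

[23] É. Tardos. A strongly polynomial minimum cost circulation algorithm. *Combinatorica*, 5:247–255, 1985.

[24] Maximum flow and minimum-cost flow in near-linear time. Preprint, arXiv:2612.21496, 2026.
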